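# SMOOTHNESS OF METRIC PROJECTIONS ON BANACH SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $p\ge1$ be an integer. In a real Banach space, the metric projection onto every closed convex body with $C^{p+1}$ boundary is single-valued and of class $C^p$ off the body if and only if the dual norm is of class $C^{p+1}$ off the origin. In such a space we also give a necessary and sufficient condition for the distance to an arbitrary closed set to be of class $C^{p+1}$ near an exterior point.

*Key words and phrases.* Metric projection, distance function, dual norm, support function, normal ray.

**Introduction.** This paper concerns the distance function $d_K$ and the metric projection $P_K$ of a closed subset $K$ of a real Banach space $X$. Holmes [11, Theorem 2] treated the case of a convex body in Hilbert space. He proved that if $\partial K$ is of class $C^{p+1}$ near $y$, then $d_K$ is of class $C^{p+1}$ and $P_K$ is of class $C^p$ near the open normal ray at $y$. We shall replace his hypotheses, both on the space and on the set, by conditions which are necessary as well as sufficient.

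In Hilbert space, Fitzpatrick and Phelps [8] obtained a converse under an invertibility assumption on $DP_K$, and Noll [15] studied differentiability at a single point. Correa, Salas and Thibault [4] extended Holmes's theorem to prox-regular smooth bodies and submanifolds, along truncated rays; the corresponding converse for bodies is in [18]. Smoothness of $d_K^2$ near a point of $K$ itself was characterized by Poly and Raby [16] in $R^n$ and by Salas [17] in Hilbert space. In $R^n$, sets with edges are treated in [10] and [19], and the case $p=1$ is characterized for prox-regular sets through strict proto-differentiability in [9]. For other norms, Li and Nirenberg [14] prove higher order smoothness of the distance in finite dimensions, assuming a smooth unit sphere with positive curvatures. First order results in Banach spaces appear in [7], [13] and the Appendix of [11].

Our main result (Theorems 2 and 4) is that Holmes's theorem holds in $X$ exactly when the *dual* norm is of class $C^{p+1}$ off the origin. Thus it holds for every $p$ in $L^{4/3}$, whose norm is not twice differentiable, and it fails for every $p$ in $L^4$, whose norm is analytic off the origin.

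In these spaces we also determine, for every closed $K$, the exterior points near which $d_K$ is of class $C^{p+1}$ (Theorem 1). In Hilbert space these are the exterior points near which $P_K$ is single-valued and of class $C^p$ (see [17, §2]). The condition is the smoothness of a mixed support function, and it requires neither convexity nor interior points. If $K$ is convex or $X$ is locally uniformly convex, smoothness then extends along the whole open normal segment (Theorem 2). Finally, the invertibility assumption of [8] turns out to be equivalent to a tangency condition at the single point $y$, whose sharp order is $4/3$ for all $p\ge3$ (Theorem 3).

After a preliminary section, Theorems 1–4 are proved in §§2–5. Two lemmas on sequences are deferred to the Appendix.

**1. Preliminaries.** Throughout, $p$ is a positive integer, $K$ is nonempty and closed, $d=d_K$, and $P=P_K$. Derivatives are Fréchet derivatives. The letters $c,C,L$ denote positive constants which may change. An operator $S:Y\to Y^*$ is *positive* if its bilinear form is symmetric and positive semidefinite.

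We use the following standard facts.

- A Banach space on which every functional attains its norm is reflexive [12].
- Let $g$ be continuous and bounded below on a complete metric space. Given $u_0$ and $\lambda>0$, there is $u_1$ which minimizes $g+\lambda\operatorname{dist}(\cdot,u_1)$ and satisfies $g(u_1)+\lambda\operatorname{dist}(u_0,u_1)\le g(u_0)$ (Ekeland's principle [5]).
- A continuous convex function is of class $C^1$ on any open set where its subdifferential has a norm continuous selection.
- For bounded operators, $I-AB$ is invertible if and only if $I-BA$ is.

The first lemma is a form of Šmulyan's criterion.

**Lemma 1.** *Let $Y$ be a Banach space and $A\subset Y\times R$. Suppose that $g(\phi)=\sup\{\langle\phi,f\rangle+s:(f,s)\in A\}$ is finite near $\phi_0\in Y^*$ and differentiable at $\phi_0$. Then $g'(\phi_0)\in Y$, and $f_j\to g'(\phi_0)$ for every maximizing sequence $(f_j,s_j)$ at $\phi_0$.*

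**Proof.** There are $\varepsilon_j\to0$ with $\langle\psi,f_j\rangle\le g(\phi_0+\psi)-g(\phi_0)+\varepsilon_j$ for all $\psi$. Subtract $\langle\psi,g'(\phi_0)\rangle$ and take the supremum over $\|\psi\|=r$. This gives $\limsup\|f_j-g'(\phi_0)\|\le o(r)/r$. q.e.d.

Write $N$ for the dual norm. *Until the end of §4 we assume that $N$ is of class $C^{p+1}$ on $X^*\setminus\{0\}$.* By Lemma 1, $G(\xi)=N'(\xi)$ is the only point of the unit ball of $X$ at which $\xi$ attains its norm. Hence $X$ is reflexive. The operator $G'(\xi)$ is positive and annihilates $\xi$, so
$$\langle\xi,G'(\xi)\eta\rangle=0,\qquad \eta\in X^*.\tag{1.1}$$

For a unit functional $\nu$ we always write
$$n=G(\nu),\qquad M=\ker\nu,\qquad \mathcal R=G'(\nu).$$
For $\xi$ near $\nu$ and $\|v\|\le1$ we have
$$\langle\xi,G(\xi)-v\rangle\ge c\|G(\xi)-v\|^2.\tag{1.2}$$
Indeed, for small $\eta$ the inequality $\langle\xi+\eta,v\rangle\le N(\xi+\eta)$ and Taylor's formula give
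$$\langle\eta,v-G(\xi)\rangle\le\langle\xi,G(\xi)-v\rangle+L\|\eta\|^2 .$$
Now maximize over $\|\eta\|=\lambda\|v-G(\xi)\|$, with $\lambda$ a small constant.

The next lemma goes back to Fitzpatrick [7].

**Lemma 2.** *If $d$ is differentiable at $u\notin K$, then $\|d'(u)\|=1$, and $u$ has exactly one nearest point, namely*
$$P(u)=u-d(u)G(d'(u)).\tag{1.3}$$

**Proof.** Let $k_j\in K$ with $\|u-k_j\|\to d(u)$, and put $v_j=(u-k_j)/\|u-k_j\|$. For $0<s<d(u)$ we have $d(u-sv_j)\le\|u-k_j\|-s$. Letting $j\to\infty$ and then $s\to0$, we get $\liminf\langle d'(u),v_j\rangle\ge1$. Since $d$ is nonexpansive, $\|d'(u)\|=1$. By (1.2), $v_j\to G(d'(u))$. Thus every minimizing sequence converges to the point (1.3). q.e.d.

**2. Smoothness of a set in a normal direction.** Fix $y\in K$ and a unit functional $\nu$. Let $M=E\oplus F$ with $E$ and $F$ closed, so that $X=E\oplus F\oplus Rn$. Let $\pi_E,\pi_F$ be the associated projections, and extend functionals on $E$ or $F$ by zero on the other two summands. For $\delta>0$, $e\in E$ and $\phi\in F^*$, define the *mixed support function*
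$$\sigma(e,\phi)=\sup\{\langle\nu+\phi,w\rangle:\ w\in F\oplus Rn,\ \|w\|\le\delta,\ y+e+w\in K\}.\tag{2.1}$$

We say that $K$ is *of class $C^{p+1}$ at $(y,\nu)$* if $E,F,\delta$ can be chosen with two properties. First, $\sigma$ is finite and of class $C^{p+1}$ near $(0,0)$, with $\sigma(0,0)=0$ and $\sigma'(0,0)=0$. Second,
$$\|\xi|F\|^2\le C\langle\xi,\mathcal R\xi\rangle,\qquad\xi\in X^*.\tag{2.2}$$
Condition (2.2) is vacuous when $F=\{0\}$. It is automatic in Hilbert space, where $\mathcal R$ is the orthogonal projection onto $M$.

With $F=\{0\}$, the definition says that near $y$ the set $K$ contains a $C^{p+1}$ hypersurface tangent to $y+M$ at $y$, and has no points on the side toward which $n$ points. This includes Holmes's hypothesis.

With $F=M$, it covers a convex set in Hilbert space whose support function is of class $C^{p+1}$ near $\nu$, with gradient $y$ at $\nu$. An example is the unit ball of $\ell^{4/3}$ regarded as a subset of $\ell^2$, where it has no interior.

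The idea of mixing point and normal coordinates comes from the generating functions of contact geometry [1]. A related change of variables is used in [16] and [17].

**Theorem 1.** *The closed set $K$ is of class $C^{p+1}$ at $(y,\nu)$ if and only if, for some $t>0$, the point $x=y+tn$ satisfies*
$$d(x)=t,\qquad d\text{ is of class }C^{p+1}\text{ near }x,\qquad d'(x)=\nu.\tag{2.3}$$

**Proof.** Suppose first that $K$ is of class $C^{p+1}$ at $(y,\nu)$. For small $(e,\phi)$ define the $C^p$ maps
$$z=y+e+\sigma_\phi+(\sigma-\langle\phi,\sigma_\phi\rangle)n,\qquad\xi=\nu+\phi-\sigma_e,$$
where subscripts denote partial derivatives. Lemma 1 shows that $z\in K$. If $k=y+e'+w\in K$ is near $y$, with $e'\in E$ and $w\in F\oplus Rn$, then
$$\langle\xi,k-z\rangle\le\sigma(e',\phi)-\sigma(e,\phi)-\langle\sigma_e(e,\phi),e'-e\rangle\le C\|e'-e\|^2.$$
For the remaining $k$, the number $\|k-z\|$ is bounded below. Hence, uniformly for small $(e,\phi)$,
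$$\langle\xi,k-z\rangle\le L\|k-z\|^2,\qquad k\in K.\tag{2.4}$$
Taking for $k$ nearby values of $z$, we also obtain $\langle\xi,Dz\rangle=0$.

Put $\Phi(e,\phi,t)=z+tG(\xi)$. A point $k\in K$ within distance $t$ of $\Phi$ has the form $z+t(G(\xi)-v)$ with $\|v\|\le1$. By (1.2) and (2.4), $(c/t)\|k-z\|^2\le L\|k-z\|^2$. So for small $t>0$ we must have $k=z$, and
$$d(\Phi(e,\phi,t))=t.\tag{2.5}$$

We next show that $D\Phi(0,0,t)$ is invertible for small $t>0$. At the origin write
$$D\sigma_e(e,\phi)=Ae+B^*\phi,\qquad D\sigma_\phi(e,\phi)=Be+Q\phi.$$
Here $Q$ is positive, because $\sigma$ is convex in $\phi$. Put $\kappa\phi=\phi-B^*\phi$, so that $\kappa^*=\pi_F-B\pi_E$. Since $\partial\Phi/\partial t=n$ at $(0,0,t)$, it suffices to invert the map
$$(e,\phi)\mapsto e+Be+Q\phi+t\mathcal R(\kappa\phi-Ae)$$
from $E\times F^*$ into $M$. After composition with the isomorphism $(\pi_E,\kappa^*):M\to E\times F$, its matrix is
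$$\begin{pmatrix}I-t\pi_E\mathcal RA&t\pi_E\mathcal R\kappa\\-t\kappa^*\mathcal RA&Q+t\kappa^*\mathcal R\kappa\end{pmatrix}.$$
Since $(\kappa\phi)|F=\phi$, condition (2.2) shows that the lower right entry has quadratic form at least $ct\|\phi\|^2$. It therefore has an inverse of norm $O(1/t)$. Its Schur complement is $I+O(t)$, and the matrix is invertible for small $t$.

Thus $\Phi$ is a local $C^p$ diffeomorphism at $(0,0,t)$, and $d$ is of class $C^p$ near $x$ by (2.5). From (1.1) and $\langle\xi,Dz\rangle=0$ we get $\langle\xi,D\Phi\rangle=N(\xi)\,Dt$. Comparison with (2.5) gives $d'\circ\Phi=\xi/N(\xi)$. Hence $d'$ is of class $C^p$, and (2.3) holds.

For the converse assume (2.3), and put $H=d''(x)$. Differentiating $N(d'(u))=1$ gives $Hn=0$. Let $Z$ be the Hilbert space obtained from the form $\langle\xi,\mathcal R\eta\rangle$ on $X^*$ by quotient and completion, with inner product $(\cdot,\cdot)$. The natural map $J:X^*\to Z$ has dense range, $\mathcal R=J^*J$, and $J^*Z\subset M$. Set
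$$V=tJH,\qquad T=VJ^*,\qquad W=J^*V=t\mathcal RH.$$
Then $T$ is selfadjoint on $Z$, and (1.3) gives
$$DP(x)m=(I-W)m,\qquad m\in M.\tag{2.6}$$
We shall obtain $F$ from the spectrum of $T$, which the next lemma locates.

**Lemma 3.** *We have $T\le I$. If $s>0$ and $d(x+sn)=t+s$, then $I+(s/t)T\ge0$.*

**Proof.** Fix $\xi\in X^*$, and put $h=J\xi$ and $G_\varepsilon=G(\nu+\varepsilon\xi)=n+\varepsilon J^*h+o(\varepsilon)$. Then
$$\langle\nu,G_\varepsilon\rangle=N(\nu+\varepsilon\xi)-\varepsilon\langle\xi,G_\varepsilon\rangle=1-\tfrac12\varepsilon^2\|h\|^2+o(\varepsilon^2).$$
Consequently, for fixed real $\lambda$,
$$d(x+\lambda(G_\varepsilon-n))=t+\tfrac12\varepsilon^2\big(\lambda^2t^{-1}(Th,h)-\lambda\|h\|^2\big)+o(\varepsilon^2).$$
For $\lambda=t$ the left side is $d(y+tG_\varepsilon)\le t$. For $\lambda=-s$ it is at least $d(x+sn)-s=t$. Both assertions follow, since $J$ has dense range. q.e.d.

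Fix any $a\in(0,1)$. Let $\Pi$ be the spectral projection of $T$ for $[a,1]$, and let $Z_0$ be its range. Put
$$\pi_F=J^*(T|Z_0)^{-1}\Pi V.$$
Then $\pi_FJ^*=J^*\Pi$ and $\pi_Fn=0$. So $\pi_F$ is a projection onto $F=J^*Z_0$, and $E=M\cap\ker\Pi V$ is a complement of $F$ in $M$. Since $VJ^*=T$, the map $J^*$ is an isomorphism of $Z_0$ onto $F$. Hence $\|\xi|F\|\le C\|J\xi\|$, which is (2.2).

Both $E$ and $F$ are invariant under $W$. We have $VE\subset Z_0^\perp$ and $J^*Z_0^\perp\subset E$. It follows that $I-W$ is invertible on $E$, with inverse $I+J^*((I-T)|Z_0^\perp)^{-1}V$. Moreover, for $e\in E$ and $h\in Z_0$,
$$t\langle He,J^*h\rangle=(Ve,h)=0,\qquad t\langle HJ^*h,J^*h\rangle\ge a\|h\|^2.$$
In particular $f\mapsto(Hf)|F$ is an isomorphism of $F$ onto $F^*$.

For small $m\in M$ put $u=x+m$ and
$$z=P(u),\qquad\xi=d'(u)/\langle d'(u),n\rangle,\qquad e=\pi_E(z-y),\qquad\phi=\xi|F.$$
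The derivative of $m\mapsto(e,\phi)$ at $0$ is the isomorphism
$$m\mapsto\big((I-W)\pi_Em,\ (H\pi_Fm)|F\big).$$
So we may regard $z$ and $\xi$ as $C^p$ functions of $(e,\phi)$. Write $z=y+e+w(e,\phi)$.

These maps again satisfy (2.4). Indeed, $d(u+k-z)\le\|u-z\|=d(u)$ for $k\in K$. Taylor's formula gives (2.4) when $k-z$ is small, and the inequality is trivial otherwise. As before, $\langle\xi,Dz\rangle=0$.

Define $\gamma(e,\phi)=\langle\nu+\phi,w(e,\phi)\rangle$. Since $\xi=\nu+\phi$ on $F\oplus Rn$, the last identity yields
$$\gamma_e=-\xi|E,\qquad\gamma_\phi=\pi_Fw(e,\phi).$$
Thus $\gamma$ is of class $C^{p+1}$, and $\gamma$ and $\gamma'$ vanish at the origin. Let $Q=\gamma_{\phi\phi}(0,0)$. If $\phi=(HJ^*h)|F$ with $h\in Z_0$, then $Q\phi=J^*(I-T)h$ by (2.6). Therefore
$$\langle\phi,Q\phi\rangle=t^{-1}(Th,(I-T)h)\ge0.\tag{2.7}$$

It remains to show that $\sigma=\gamma$ near the origin when $\delta$ is small. For any $\delta$, we have $\sigma\ge\gamma$ near the origin because $z\in K$. For the reverse inequality, let $k=y+e+w\in K$, where $w\in F\oplus Rn$ and $\|e\|,\|w\|\le\delta$. On a small ball $\|\phi\|\le2r$ consider
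$$\beta(\phi)=\langle\nu+\phi,w\rangle-\gamma(e,\phi)=\langle\xi,k-z\rangle.$$
We have $k-z=\beta'+(\beta-\langle\phi,\beta'\rangle)n$. So (2.4) gives
$$\beta\le L_1(\|\beta'\|^2+\beta^2),$$
with $L_1$ independent of $k$ and of the small numbers $r,\delta$. By (2.7) and Taylor's formula, $\beta\le o(r^2)+C\delta$. Choosing first $r$ and then $\delta$, we can arrange that, for all such $k$,
$$\beta\le b,\qquad\text{where }0<b<\min\{1/(2L_1),\ r^2/(8L_1)\}.$$
Wherever $\beta>0$ we then have $\beta\le2L_1\|\beta'\|^2$, that is, $\|(\sqrt\beta)'\|\ge(8L_1)^{-1/2}$.

Suppose that $\beta(\phi_0)>0$ and $\|\phi_0\|\le r$. Take $\lambda$ with $\sqrt b/r<\lambda<(8L_1)^{-1/2}$, and apply Ekeland's principle to $-\sqrt{\max(\beta,0)}$ on the ball. We obtain $\phi_1$ with $\|\phi_1-\phi_0\|<r$ and $\beta(\phi_1)>0$. This point is interior to the ball, so $\|(\sqrt\beta)'(\phi_1)\|\le\lambda$, a contradiction. Hence $\beta\le0$ for $\|\phi\|\le r$, and $\sigma\le\gamma$ near the origin. This proves Theorem 1. q.e.d.

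**3. Smoothness along the normal.** Put
$$\tau=\sup\{t\ge0:d(y+tn)=t\}.$$
Then $d(y+tn)=t$ for $0\le t<\tau$. We call $\{y+tn:0<t<\tau\}$ the *open normal segment* of $(y,\nu)$. Recall that $X$ is *locally uniformly convex* if $\|v_j\|\le\|v\|=1$ and $\|v+v_j\|\to2$ imply $v_j\to v$. Every Hilbert space, and every $L^q$ with $1<q<\infty$, has this property.

**Theorem 2.** *Let the dual norm of $X$ be of class $C^{p+1}$ off the origin, and let the closed set $K$ be of class $C^{p+1}$ at $(y,\nu)$. Suppose that $K$ is convex or that $X$ is locally uniformly convex. Then $\tau>0$, with $\tau=\infty$ when $K$ is convex. On a neighborhood of the open normal segment, $d$ is of class $C^{p+1}$, and $P$ is single-valued and of class $C^p$.*

**Remark.** These segments contain every $x\notin K$ near which $d$ is of class $C^{p+1}$. Indeed, by Lemma 2 and Theorem 1, $K$ is of class $C^{p+1}$ at $(y,\nu)=(P(x),d'(x))$. To see that $t=d(x)$ is less than $\tau$, apply Theorem 1 to $K'=\{d\le t\}$, whose boundary is smooth near $x$. It gives $s>0$ with $d_{K'}(x+sn)=s$. Every segment from $x+sn$ to $K$ meets $\{d=t\}$, so $d(x+sn)=t+s$.

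**Proof of Theorem 2.** Take $x=y+tn$ as in (2.3), so that $\tau\ge t$. If $K$ is convex, then $\nu$ is a subgradient of the convex function $d$ at $x$, and $\tau=\infty$.

Fix $s$ with $-t<s<\tau-t$, and put
$$x_s=x+sn,\qquad\Psi(u)=u+sG(d'(u)).$$
The operator $I+(s/t)T$ is invertible by Lemma 3. For $s\le0$ it dominates $(1+s/t)I$, and for $0<s<s'<\tau-t$ it dominates $(1-s/s')I$. Hence $D\Psi(x)=I+(s/t)W$ is invertible. So $\Psi$ is a $C^p$ diffeomorphism of an open neighborhood $U$ of $x$ onto a neighborhood of $x_s$. We take $U$ so small that (1.2) applies to $d'(u)$ for $u\in U$.

We claim that
$$d(\Psi(u))=d(u)+s\qquad\text{for }u\text{ near }x.\tag{3.1}$$
For $s\le0$ this is clear, since by (1.3) the point $\Psi(u)$ lies between $u$ and $P(u)$. Let $s>0$. For $w$ near $x_s$,
$$d(w)-s=\inf\{d(w-sv):\|v\|\le1\}.\tag{3.2}$$

We first localize this infimum. Suppose that $w_j\to x_s$, $\|v_j\|\le1$, and $d(w_j-sv_j)\to t$. We show that $v_j\to n$. If $K$ is convex, the subgradient inequality gives
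$$d(w_j-sv_j)\ge t+s(1-\langle\nu,v_j\rangle)+o(1),$$
and (1.2) applies. If $X$ is locally uniformly convex, choose $r>0$ with $t+s+r<\tau$. Then
$$t+s+r=d(x_s+rn)\le t+\|rn+sv_j\|+o(1).$$
Unit functionals norming $rn+sv_j$ must therefore tend to $1$ on both $n$ and $v_j$. So $\|n+v_j\|\to2$, and again $v_j\to n$.

Consequently, for $w\in\Psi(U)$ close enough to $x_s$, every minimizing sequence in (3.2) has $u_j=w-sv_j\in U$ eventually. By Ekeland's principle we may choose such a sequence so that $v_j$ minimizes $d(w-sv)+\varepsilon_j\|v-v_j\|$ over the unit ball, where $\varepsilon_j\to0$. Differentiate along the segment from $v_j$ to $G_j=G(d'(u_j))$, and use (1.2):
$$cs\|G_j-v_j\|^2\le s\langle d'(u_j),G_j-v_j\rangle\le\varepsilon_j\|G_j-v_j\|.$$
Thus $\Psi(u_j)=w+s(G_j-v_j)\to w$. It follows that $u_j\to\Psi^{-1}(w)$, and (3.1) is proved.

By (3.1), $d$ is of class $C^p$ near $x_s$. The function $v\mapsto d(\Psi(u)+v)-d(u+v)$ has absolute value at most $|s|$, with equality at $v=0$. Hence $d'(\Psi(u))=d'(u)$. So $d'$ is of class $C^p$ near $x_s$, and Lemma 2 gives the assertion about $P$. q.e.d.

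**4. Invertibility of the differential.** We now assume (2.3) and ask when the smoothness of $d$ comes from a smooth boundary. The tangency of $K$ to the hyperplane $y+M$ is measured by
$$\Delta(\rho)=\sup\{d(y+m):m\in M,\ \|m\|\le\rho\}.$$
For bodies in Hilbert space, the connection between (a) and (b) below is that of [8] and [18]. The new criterion is (c).

**Theorem 3.** *Assume (2.3). The following are equivalent.*

(a) *$K$ is of class $C^{p+1}$ at $(y,\nu)$ with $F=\{0\}$.*

(b) *$DP(x)|M$ is an automorphism of $M$.*

(c) *As $\rho\downarrow0$,*
$$\begin{cases}\liminf\Delta(\rho)/\rho^{2}<\infty,&\text{if }p=1,\\ \liminf\Delta(\rho)/\rho^{3/2}<\infty,&\text{if }p=2,\\ \liminf\Delta(\rho)/\rho^{4/3}=0,&\text{if }p\ge3.\end{cases}$$

**Proof.** By (2.6), condition (b) means that $1$ is not in the spectrum of $T$. In that case the number $a$ of §2 may be chosen above the spectrum. Then $F=\{0\}$, which is (a). In turn, (a) gives $\Delta(\rho)=O(\rho^2)$, and hence (c).

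Suppose that (b) fails, and construct $\sigma$ as in §2 with $a=1/2$. There are unit vectors $h_j\in Z_0$ with $(I-T)h_j\to0$. By (2.7) there are then unit functionals $\phi_j\in F^*$ with $\langle\phi_j,Q\phi_j\rangle\to0$.

Since $y\in K$, we have $\sigma(0,\cdot)\ge0$. So for small $\lambda>0$,
$$\sigma(0,\lambda\phi_j)\le\sigma(0,\lambda\phi_j)+\sigma(0,-\lambda\phi_j)\le\lambda^2\langle\phi_j,Q\phi_j\rangle+\varepsilon(\lambda),$$
with $\varepsilon$ independent of $j$. The odd Taylor terms cancel. Hence $\varepsilon(\lambda)$ is $o(\lambda^2)$, $o(\lambda^3)$ or $O(\lambda^4)$, according as $p=1$, $p=2$ or $p\ge3$.

Choose unit vectors $f_j\in F$ with $\langle\phi_j,f_j\rangle=1$. Let $\rho$ be small and $\Delta(\rho)<\Delta'<2\rho$. There is a point $y+e+w\in K$ within $\Delta'$ of $y+\rho f_j$. Then $\|e\|$ and $\|w-\rho f_j\|$ are at most $C\Delta'$, and $\|w\|\le\delta$. Therefore
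$$\lambda\rho-C\Delta'\le\langle\nu+\lambda\phi_j,w\rangle\le\sigma(e,\lambda\phi_j)\le\sigma(0,\lambda\phi_j)+C\Delta'.$$
Letting $j\to\infty$ and $\Delta'\downarrow\Delta(\rho)$, we obtain
$$\lambda\rho-\varepsilon(\lambda)\le C\Delta(\rho).$$
For $p=1$ take $\lambda=\alpha\rho$, and for $p=2$ take $\lambda=\alpha\rho^{1/2}$, with $\alpha$ arbitrarily large. For $p\ge3$ take $\lambda=\alpha\rho^{1/3}$ with $\alpha$ small. In each case (c) fails. q.e.d.

The three exponents are sharp. In the Euclidean plane let $K=\{(u,s):s\le-|u|^q/q\}$, where $1<q<2$, and let $y=0$, $\nu=(0,1)$. Then (a) fails, and $\Delta(\rho)$ is of exact order $\rho^q$. With $F=M$ we find $\sigma(\phi)=|\phi|^{q'}/q'$ near $0$, where $q'=q/(q-1)$. So (2.3) holds with $p=1$ for every $q<2$, with $p=2$ for every $q<3/2$, and with every $p$ for $q=4/3$.

**5. Smoothness of the dual norm.** We now drop the standing assumption on $N$ and show that it is necessary. A *body* is a set with nonempty interior; it need not be bounded.

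**Theorem 4.** *For a real Banach space $X$ and an integer $p\ge1$, the following are equivalent.*

(a) *The dual norm is of class $C^{p+1}$ on $X^*\setminus\{0\}$.*

(b) *For every closed convex body $K$ whose boundary is a $C^{p+1}$ hypersurface, every point of $X\setminus K$ has exactly one nearest point, and $P_K$ is of class $C^p$ on $X\setminus K$.*

**Proof.** Assume (a). By reflexivity each $x\notin K$ has a nearest point $y$. Separating $K$ from the open ball of radius $d(x)$ about $x$, we see that $x$ lies on the normal ray at $y$. Theorem 2 gives (b).

Assume (b). Applied to half-spaces, it shows that each $\xi\ne0$ attains its norm at exactly one unit vector $G(\xi)$. So $X$ is reflexive, and $G(\xi)$ is the only subgradient of $N$ at $\xi$. For a unit functional $\nu$, define $n$ and $M$ as before. Let $\pi$ be the projection onto $M$ along $n$, and identify $M^*$ with the annihilator of $n$. The following lemma extracts from (b) everything we need.

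**Lemma 4.** *Let $S:M\to M^*$ be positive, and put $\Lambda(\lambda,m)=\lambda\nu+Sm$. Then $N\circ\Lambda$ is of class $C^{p+1}$ near $(1,0)\in R\times M$.*

**Proof.** Let $f$ be any convex $C^{p+1}$ function on $M$ with $f(0)=0$ and $f'(0)=0$. Consider $K=\{m+sn:s\le-f(m)\}$. For $x\notin K$ put $\xi(x)=\nu+f'(\pi P(x))$, a $C^p$ function of $x$. By separation, $x=P(x)+d(x)G(\xi)$, and $\xi/N(\xi)$ is a subgradient of $d$ at $x$. Hence $d'=\xi/N(\xi)$, and
$$(\log d)'=\xi/\langle\xi,x-P(x)\rangle.$$
So $d$ is of class $C^{p+1}$ off $K$.

Since $d(n)=1$ and $d'(n)=\nu$, the surface $\{d=1\}$ is parametrized near $n$ by a $C^{p+1}$ map $\Gamma$ with $\pi\Gamma(m)=m$. Define
$$\zeta=\pi\circ P\circ\Gamma,\qquad\chi(m)=m-f(m)n+G(\nu+f'(m)),\qquad\theta=\pi\circ\chi.$$
Then $\zeta$ is of class $C^p$ and $\zeta(0)=0$. Near $0$ we have
$$\chi\circ\zeta=\Gamma,\qquad\theta\circ\zeta=\mathrm{id}.\tag{5.1}$$
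Also $\chi(m)$ has distance $1$ from $K$ and nearest point $m-f(m)n$. So $\zeta(\theta(m))=m$ whenever $\chi(m)$ is near $n$.

We first prove a quadratic estimate along lines. Fix $\omega\in M^*$ with $\omega\neq0$, and put $g(a)=N(\nu+a\omega)$. This is a convex $C^1$ function with $g'(0)=0$. We claim that
$$g(a)=1+O(a^2).\tag{5.2}$$
Take $f(m)=\psi(\langle\omega,m\rangle)$, where $\psi$ is convex and of class $C^{p+1}$ on $R$, with $\psi(0)=\psi'(0)=0$. Choose $m_0$ with $\langle\omega,m_0\rangle=1$. By (5.1), the $C^p$ function $u(r)=\langle\omega,\zeta(rm_0)\rangle$ satisfies
$$u(0)=0,\qquad u(r)+g'(\psi'(u(r)))=r.\tag{5.3}$$

Let $u_0$ be the function obtained from $\psi(s)=s^2/2$. If $u_0'(0)\ne0$, then $g'(a)=u_0^{-1}(a)-a=O(a)$, and (5.2) holds. Suppose instead that $u_0'(0)=0$. Then $h=u_0\circ(\mathrm{id}-u_0)^{-1}$ is of class $C^p$ near $0$, with $h(0)=h'(0)=0$ and $g'(h(s))=s$. In particular $h$ is increasing. There are two cases.

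If all derivatives of $h$ up to order $p$ vanish at $0$, we may take $\psi=0$ on $(-\infty,0]$ and $\psi'=h$ on a small interval $[0,\varepsilon]$. Then (5.3) gives $u(r)=r$ for small $r<0$ and $u(r)=r/2$ for small $r>0$. This contradicts the differentiability of $u$.

Otherwise $h(s)\sim cs^l$, where $c>0$, $l$ is odd, and $3\le l\le p$. Take $\psi'(s)=s^{l+2}$. Then (5.3) gives $r-u(r)\sim c^{-1/l}r^{1+2/l}$ as $r\downarrow0$. This is impossible for a $C^2$ function, and (5.2) is proved.

Next we make (5.2) uniform by a familiar category argument (cf. [3]). The sets
$$\{\omega\in M^*:N(\nu+a\omega)\le1+ia^2\text{ for all real }a\},\qquad i=1,2,\dots,$$
are closed, convex and symmetric, and they cover $M^*$. One of them is thus a neighborhood of $0$, and
$$1\le N(\nu+\omega)\le1+C\|\omega\|^2,\qquad\omega\in M^*.$$
The subgradient inequality now gives $\langle\eta,G(\nu+\omega)\rangle\le C\|\omega+\eta\|^2$ for $\eta\in M^*$. Taking $\|\eta\|=\|\omega\|$, we get $\|\pi G(\nu+\omega)\|\le C\|\omega\|$. Since also $\langle\nu,G(\nu+\omega)\rangle\to1$, we have $G(\nu+\omega)\to n$ as $\omega\to0$.

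Finally take $f(m)=\frac12\langle Sm,m\rangle$. By what was just shown, $\|\theta(m)\|\le C\|m\|$, and $\zeta(\theta(m))=m$ for small $m$. From (5.1) we get $\|m\|\le C\|\zeta(m)\|$, so $\zeta'(0)$ is bounded below. The relation $m=\zeta'(0)\theta(m)+o(\|m\|)$ shows that its range is dense. Therefore $\zeta$ is a local $C^p$ diffeomorphism, and $\chi=\Gamma\circ\zeta^{-1}$ is of class $C^p$ near $0$.

Thus $G(\nu+Sm)$ is of class $C^p$ near $0$. The convex function $m\mapsto N(\nu+Sm)$ has $S^*G(\nu+Sm)$ as a subgradient, so it is of class $C^{p+1}$ there. The lemma follows by homogeneity. q.e.d.

Every finite dimensional subspace of $M^*$ is the range of a positive operator $\sum\langle\omega_i,\cdot\rangle\omega_i$. So by Lemma 4, $N$ is of class $C^{p+1}$ off the origin on each finite dimensional subspace of $X^*$. For $1\le l\le p+1$ and $\mu\ne0$, the directional derivatives therefore define a symmetric $l$-linear form $N^{(l)}(\mu)$ on $X^*$.

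This form is bounded. Its diagonal is a pointwise limit of continuous difference quotients, hence is bounded on some ball by Baire's theorem, and polarization applies.

It is enough to show that each $N^{(l)}$ is norm continuous at each unit functional $\nu$. Homogeneity then gives continuity off the origin. Integration along segments identifies $N^{(l)}$ as the Fréchet derivative of $N^{(l-1)}$, where $N^{(0)}=N$.

In general no positive $S$ is surjective, so we choose $S$ to fit a given sequence. Call a sequence $(\eta_j)$ of functionals *Besselian* if $\sum\langle\eta_j,x\rangle^2\le C\|x\|^2$ for all $x$. Let $\nu_j\to\nu$, and put $D_j=N^{(l)}(\nu_j)-N^{(l)}(\nu)$. Let $\xi\in X^*$, and let $(\eta_j)$ be Besselian in $M^*$.

Apply Lemma 5 of the Appendix to $(\eta_j)$ and to the $M^*$-components of $\nu_j$ and $\xi$. Along a subsequence we obtain a positive $S$, points $a_j\to(1,0)$, and bounded $b_j\in R\times M$, such that
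$$\Lambda a_j=\nu_j,\qquad\tilde\xi_j:=\Lambda b_j=\xi+\eta_j+o(1).$$
If all $\eta_j$ vanish, we may take $\tilde\xi_j=\xi$. By Lemma 4,
$$D_j(\tilde\xi_j,\dots,\tilde\xi_j)=\big[(N\circ\Lambda)^{(l)}(a_j)-(N\circ\Lambda)^{(l)}(1,0)\big](b_j,\dots,b_j)\to0.\tag{5.4}$$

First use (5.4) with $l=2$ and $\eta_j=0$. Since it applies to every subsequence, $N^{(2)}(\nu_j)\to N^{(2)}(\nu)$ pointwise. By uniform boundedness, $N^{(2)}$ is bounded near $\nu$. Hence $G$ is locally Lipschitz off the origin, and Lemma 6 of the Appendix is available.

Now suppose that for some $l$ and some sequence $\nu_j\to\nu$ the norms $\|D_j\|$ are bounded away from zero. By polarization there are unit functionals $\xi_j$ with $|D_j(\xi_j,\dots,\xi_j)|\ge c\|D_j\|$. Pass to a subsequence along which $\xi_j$ converges weakly to some $\xi$. Then $\xi_j=\xi+\eta_j+o(1)$, with $(\eta_j)$ weakly null in $M^*$. By Lemma 6 we may take $(\eta_j)$ to be Besselian. The functionals in (5.4) then satisfy $\tilde\xi_j-\xi_j\to0$, so
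$$|D_j(\tilde\xi_j,\dots,\tilde\xi_j)|\ge(c-o(1))\|D_j\|.$$
This contradicts (5.4), and Theorem 4 is proved. q.e.d.

**Corollary.** *Let $X$ be an $L^q$ space of dimension at least two, where $1<q<\infty$. Then* (b) *of Theorem 4 holds if and only if $q<1+1/p$ or $q/(q-1)$ is an even integer.*

**Proof.** Put $r=q/(q-1)$. The norm of $L^r$ is of class $C^{p+1}$ off the origin if $r>p+1$ or $r$ is an even integer [2]. In all other cases, $(1+|a|^r)^{1/r}$ is not of class $C^{p+1}$ near $a=0$. q.e.d.

## APPENDIX

**Sequences in the dual of a reflexive space.** We prove the two lemmas used in §5. The first uses the inductive selection familiar from Mazur's construction of basic sequences.

**Lemma 5.** *Let $M$ be reflexive. In $M^*$, let $\eta$ be given, let $\omega_j\to0$, and let $(\eta_j)$ be Besselian. Then there are a positive $S:M\to M^*$ whose range contains $\eta$ and, along a subsequence, vectors $m_j\to0$ and bounded vectors $m_j'$, such that*
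$$Sm_j=\omega_j,\qquad Sm_j'-\eta_j\to0.$$

**Proof.** The sequence $(\eta_j)$ is bounded and weakly null. We may assume that either $\eta_j\to0$ or $\|\eta_j\|\ge c>0$. In the first case take $m'_j=0$ and omit step (i) below.

We construct a biorthogonal system $(u_l,x_l)$ in $M^*\times M$, with weights $\lambda_l>0$. At any moment, let $\Pi=\sum\langle\cdot,x_l\rangle u_l$ be the projection defined by the pairs chosen so far, and let $Y$ be its range.

To *adjoin* a functional $\omega\notin Y$, put $u=(\omega-\Pi\omega)/\|\omega-\Pi\omega\|$. Choose a unit vector $v$ with $\langle u,v\rangle=1$, and add the pair $(u,x)$ with $x=v-\Pi^*v$. Biorthogonality is preserved, $\|u\|=1$, and $\|x\|\le1+\|\Pi\|$. If $\omega\in Y$, nothing is added.

Begin by adjoining $\eta$ with weight $1$. At stage $i$, choose an index $j$ larger than all earlier ones and perform two steps.

(i) For large $j$ we have $\|\Pi\eta_j\|\le2^{-i}$ and $\operatorname{dist}(\eta_j,Y)\ge c/3$. To check the latter, suppose that $\|\eta_j-y_j\|<c/3$ along a subsequence, with $y_j\in Y$. We may assume that $y_j$ converges. Its limit has norm at most $c/3$ by weak lower semicontinuity, so $\limsup\|\eta_j\|\le2c/3$, which is false.

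By the Hahn–Banach theorem there is then $x$, annihilated by $Y$, with $\langle\eta_j,x\rangle=1$ and $\|x\|\le3/c$. Add the pair $(\eta_j-\Pi\eta_j,x)$ with weight $1$, and put $m'_j=x$.

(ii) Adjoin $\omega_j$ with weight $2^{-i}$. Put $m_j=\sum\lambda_l^{-1}\langle\omega_j,x_l\rangle x_l$, summed over the pairs now present.

The norms of the vectors added at stage $i$ have bounds independent of $j$. Since $\omega_j\to0$, we can therefore choose $j$ so that also $\|m_j\|\le1/i$.

The Besselian property and the choice of weights give $\sum\lambda_l\langle u_l,m\rangle^2\le C\|m\|^2$. This quadratic form defines a positive operator $S$ with $Sx_l=\lambda_lu_l$. So $\eta$ lies in the range of $S$, and $Sm_j=\omega_j$. Step (i) gives $\|Sm'_j-\eta_j\|\le2^{-i}$. q.e.d.

In the second lemma, the use of a strongly exposed point to exploit a merely local Lipschitz condition is borrowed from [6].

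**Lemma 6.** *Let $X$ be reflexive, and suppose that the dual norm $N$ has a locally Lipschitz derivative $G$ off the origin. Then every weakly null sequence $(\eta_j)$ in $X^*$ has a Besselian subsequence.*

**Proof.** The unit ball of a reflexive space has a strongly exposed point [20]. So there are unit vectors $\mu\in X^*$ and $v\in X$ with $\langle\mu,v\rangle=1$, such that $\|\mu_i\|\le1$ and $\langle\mu_i,v\rangle\to1$ imply $\mu_i\to\mu$. Let $G$ have Lipschitz constant $L$ on the ball of radius $2r$ about $\mu$. Strong exposure gives $b>0$ such that
$$N(\mu+u)\ge1+b\qquad\text{whenever }\langle u,v\rangle=0\text{ and }\|u\|\ge r.\tag{A.1}$$

Pass to a subsequence with $\sum|\langle\eta_j,v\rangle|<\infty$. After subtracting the Besselian sequence $\langle\eta_j,v\rangle\mu$ and rescaling, we may assume that $\langle\eta_j,v\rangle=0$ and $\|\eta_j\|\le1$. By compactness, a further subsequence satisfies
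$$|\langle\eta_j,G(\mu+u)\rangle|\le2^{-j}\qquad\text{for }u\in\operatorname{span}(\eta_1,\dots,\eta_{j-1}),\ \|u\|\le r.$$

Choose $0<\varepsilon\le r$ with $\varepsilon+L\varepsilon^2<b$. Let $\sum a_j^2\le\varepsilon^2$, and put $u_j=\sum_{i\le j}a_i\eta_i$. If $\|u_i\|<r$ for all $i<j$, then
$$N(\mu+u_j)\le1+\sum_{i\le j}(2^{-i}\varepsilon+La_i^2)<1+b,$$
and so $\|u_j\|<r$ by (A.1). By induction this holds for every $j$. Hence $\sum\langle\eta_j,x\rangle^2\le(r/\varepsilon)^2\|x\|^2$ for all $x\in X$. q.e.d.
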